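\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,booktabs}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\xout}{x_{\mathrm{out}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{Proj}

\begin{document}
\title{Universal Pruning by Noisy Orthant Steps for $\ell_1$-Regularized Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Pruning by Noisy Orthant Steps}
\institute{}
\maketitle

\begin{abstract}
Stochastic methods for $\ell_1$-regularized problems are valued for the zeros they produce, but identification theory counts those zeros only near a minimizer that is already sparse. We study the Orthant Step of OBProx-SG, which freezes a variable at zero as soon as it changes sign. We add Gaussian noise to the gradients and take the step size inversely proportional to the number of nonzeros. For a smooth, possibly non-convex loss, from any starting point and with any mini-batch size, two things then hold with high probability: (i) the objective never rises by more than a prescribed $\varepsilon$; and (ii) the number of nonzeros falls to the metric entropy of an $\ell_1$ ball, measured in any norm on whose unit balls the loss is nearly affine. The norm may vary from point to point, and the method is not told what it is. Up to logarithmic factors, the resulting trade-off between sparsity and loss is optimal for Lipschitz losses in every norm and for smooth losses in every Hilbert norm. For each convex loss, the method also matches the best sparsity that can be guaranteed for all shifts of that loss. The number of steps is polynomial.

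\keywords{Stochastic Learning \and Sparsity \and Orthant Step \and Metric Entropy.}
\end{abstract}

\section{Introduction}

A common way to compress a model is to train it with a penalty that creates zeros. With the $\ell_1$ penalty, the task is
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \Big\{F(x):=f(x)+\lambda\norm{x}_1\Big\},\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where $\lambda>0$ and $f$ is accessed through mini-batch gradients. In compression, an exact minimizer of~\eqref{prob} is of little interest. What is wanted is a point with nearly the same objective value and as few nonzeros as possible.

The theory of stochastic solvers mostly asks a different question, namely whether the iterates identify the support of their limit. The proximal stochastic gradient method (Prox-SG) does not~\cite{duchiruan,poon}. Regularized dual averaging (RDA), variance-reduced methods such as Prox-SVRG, and normal map methods do, under a non-degeneracy condition~\cite{leewright,duchiruan,poon,qiu}. These results give no sparsity when the limit is dense. That is a natural situation in a redundant model, where many variables do nearly the same job.

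How many variables can be removed at a given cost is studied in approximation theory. On an $\ell_1$ ball of radius $R$, sampling and greedy methods reach error $O(R^2/s)$ with $s$ nonzeros for smooth convex losses~\cite{pisier,ssz,temconvex}. Redundancy allows faster rates. For least squares, the orthogonal greedy algorithm converges at the rate of the entropy numbers of the convex hull of the features~\cite{lisiegel}. For approximation in other norms, sharp bounds come from discrepancy theory~\cite{dntt,reis}, through partial coloring algorithms~\cite{lovettmeka,rothvoss,eldansingh}. The methods behind these faster rates work with a fixed geometry that is given to them, as a least-squares solver, a list of constraints or a convex body. A stochastic gradient method on a non-convex loss has no such information.

Chen et al.~\cite{obproxsg} proposed OBProx-SG, whose Orthant Step is a stochastic gradient step that sets a variable to zero when it changes sign. The variant OBProx-SG+ switches to Orthant Steps permanently, so a zero is never revived. On deep networks it produced models 4 to 22 times sparser than Prox-SG at similar accuracy. Its analysis assumes a start close to a minimizer, local convexity and growing mini-batches, and gives no bound on the number of nonzeros. Two questions are left open. Why should so many irreversible deletions be harmless? And how much sparsity can such a simple rule find?

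Several ingredients of our answer have precedents. Freezing coordinates of a Gaussian walk is the mechanism of Lovett and Meka~\cite{lovettmeka}, whose walk is steered by explicit linear constraints. Deep Rewiring~\cite{deepr} combines gradient noise with deletion at sign changes; it fixes the number of connections in advance and is analyzed through its stationary law. Isoperimetry bounds hitting times of Langevin dynamics in~\cite{zlc}, and Dirichlet eigenvalues appear in online discrepancy in~\cite{smirnov}. We know of no earlier result showing that gradient noise and sign-change deletion attain the optimal rates of sparse approximation.

\paragraph{\textbf{Our Contributions.}} We answer both questions for OBProx-SG+ with Gaussian gradient noise.
\begin{itemize}
\item We show that the deletions are safe. From any starting point, the objective stays within a prescribed budget during the whole orthant phase (Theorem~\ref{thm:loss}). Convexity and large mini-batches are not needed.
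\item We bound the number of surviving variables by a metric entropy (Theorem~\ref{thm:entropy}). One run satisfies the bound for the best norm compatible with the loss, and this norm may depend on the point. The number of steps depends on the dimension only through logarithms. This gives the entropy rate, known for greedy least squares, for non-convex losses in arbitrary norms using stochastic gradients alone.
\item We prove optimality up to logarithmic factors in two senses. The rate matches a lower bound for Lipschitz losses in each norm and for smooth losses in each Hilbert norm (Corollary~\ref{cor:norm}). For each convex loss, the method competes with the sparsest points that exist for all shifts of that loss (Theorem~\ref{thm:convex}).
\end{itemize}

\section{The Noisy OBProx-SG+ Method}

The method has a Prox-SG phase followed by an orthant phase. Our results hold for any outcome of the first phase. We therefore call its last iterate $x_0$, treat $x_0$ as fixed, and display only the second phase in Algorithm~\ref{alg}. We write $\norm{x}_0$ for the number of nonzero entries of $x$.

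\begin{algorithm}[h]
\caption{Orthant phase with Gaussian gradient noise.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^n$, base step size $\alpha_0$, noise level $\sigma$, stage length $T$. Set $k\gets0$.
\For{stage $j=1,\dots,J:=\lfloor\log_2n\rfloor+1$}
\State $m\gets\norm{x_k}_0$. If $m=0$, return $\xout=0$. Otherwise set $\alpha\gets\alpha_0/m$.
\For{$T$ iterations}
\State Draw a fresh mini-batch $\B_k$ and an independent $\xi_k\sim\mathcal N(0,I)$.
\State $x_{k+1}\gets\proj_{\mathcal O_k}\big(x_k-\alpha(\nabla f_{\B_k}(x_k)+\lambda\sign(x_k)+\sigma\xi_k)\big)$, and $k\gets k+1$.
\EndFor
\EndFor
\State \textbf{Return} $\xout=x_k$.
\end{algorithmic}
\end{algorithm}

\paragraph{\textbf{Orthant Step.}} The orthant face $\mathcal O_k$ of $x_k$ consists of the vectors whose nonzero entries have the same signs as the corresponding entries of $x_k$. The projection $\proj_{\mathcal O_k}$ keeps the entries whose signs agree with $x_k$ and sets the others to zero. Apart from the term $\sigma\xi_k$, this is the step of~\cite{obproxsg}.

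\paragraph{\textbf{Step Size Rule.}} Between deletions, the iterates imitate a Langevin diffusion at temperature
\begin{equation}\label{temp}
\theta:=\alpha\sigma^2/2=\eta/m,\qquad\text{where }\eta:=\alpha_0\sigma^2/2.
\end{equation}
The rule keeps the total thermal energy $m\theta$ equal to $\eta$ in every stage. As variables disappear, the survivors are shaken harder.

\paragraph{\textbf{Role of the Noise.}} Both the noise and the freezing are needed. Suppose that each $f_i$ depends only on the sum of the entries of $x$, so that one nonzero suffices, and start from equal entries. Without added noise, Prox-SG, RDA, Prox-SVRG and OBProx-SG all keep the entries equal, so their iterates have $0$ or $n$ nonzeros. If the noise is added to Prox-SG instead, each entry is zero after a step with probability at most $\lambda/\sigma$, which is small for the parameters below.

\section{Convergence and Sparsity Analysis}

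This section states the main results. All proofs are in the appendix.

\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L$-Lipschitz in the Euclidean norm. The mini-batch gradients are unbiased and satisfy $\norm{\nabla f_\B(x)}_2\le M$ for all $x$ and $\B$.
\end{assumption}

Fix a budget $\varepsilon>0$ and a failure probability $\tau\in(0,1)$. Let $R$ be any bound on $\norm{x}_1$ over the level set $\{F\le F(x_0)+\varepsilon\}$, and put
\[
G:=M+\lambda,\qquad \kappa_0:=\frac{GR+LR^2}{\varepsilon},\qquad \X:=\{x:\norm{x}_1\le10^3R\}.
\]
Since $F$ is $G$-Lipschitz for the $\ell_1$ norm, $\varepsilon\le GR$ and $\kappa_0\ge1$. If $f\ge0$, we may take $R=(F(x_0)+\varepsilon)/\lambda$. With this choice, nonnegative $C^2$ losses such as least squares are also covered. Multiplying each $f_i$ by a smooth cutoff equal to one on $3\X$ enforces Assumption~\ref{ass}, and by Theorem~\ref{thm:loss} the iterates do not see the change.

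Let $C_0$ be a sufficiently large absolute constant. For any $\kappa\ge\kappa_0$, we set
\begin{equation}\label{par}
\begin{gathered}
\Lambda=C_0\log\frac{2n\kappa}{\tau},\qquad \eta=\frac{\varepsilon}{\Lambda^2},\\
\alpha_0=\frac{\tau^2R^2}{\varepsilon\kappa^5\Lambda^{12}},\qquad \sigma^2=\frac{2\eta}{\alpha_0},\qquad T=\Big\lceil\frac{\kappa^6\Lambda^{17}}{\tau^2}\Big\rceil.
\end{gathered}
\end{equation}
The method then takes $\widetilde O(\kappa^6/\tau^2)$ steps, where $\widetilde O$ hides logarithmic factors. Assumption~\ref{ass} and the choice~\eqref{par} are in force throughout.

\begin{theorem}\label{thm:loss}
With probability at least $1-\tau$, every iterate of Algorithm~\ref{alg} satisfies $F(x_k)\le F(x_0)+\varepsilon$.
\end{theorem}

The usual descent lemma does not give this. It charges for the noise at every step, and the charges of a single stage exceed $LR^2/m$. That is more than the budget as soon as $m<LR^2/\varepsilon$, which is the range of interest. In our proof, the cost of a stage depends only logarithmically on its length.

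To count the nonzeros, we describe the moves along which $f$ is nearly affine.

\begin{definition}\label{def:adm}
A family of seminorms $(\norm{\cdot}_x)_{x\in\X}$ on $\R^n$ is \emph{$\eta$-admissible} if, for all $x,y\in\X$ with $\norm{y-x}_x\le1$ and all $h\in\R^n$,
\begin{align}
|\langle\nabla f(y)-\nabla f(x),h\rangle|&\le\eta\norm{h}_x,\label{adm1}\\
\big|\norm{h}_y-\norm{h}_x\big|&\le\norm{y-x}_x\norm{h}_x.\label{adm2}
\end{align}
Its \emph{entropy} is $H:=\sup_{x\in\X}\log_2\mathcal C_x$, where $\mathcal C_x$ is the least number of unit balls of $\norm{\cdot}_x$ that cover $\X$.
\end{definition}

By~\eqref{adm1}, $f$ stays within $\eta$ of its tangent plane on each unit ball. Condition~\eqref{adm2} lets the balls turn gradually, as in the theory of self-concordant functions. It holds trivially for a single seminorm.

\begin{theorem}\label{thm:entropy}
Suppose that $f$ has an $\eta$-admissible family of entropy $H$. Then, with probability at least $1-\tau$,
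\[
F(\xout)\le F(x_0)+\varepsilon\qquad\text{and}\qquad\norm{\xout}_0\le H.
\]
\end{theorem}

Thus the method keeps no more variables than the number of bits needed to locate a point to within a region on which the loss is nearly affine. The family appears only in the analysis, so the theorem applies to the best one. No sparse minimizer has to exist. If $f$ is convex and the Prox-SG phase ends at an $\varepsilon$-optimal point, then $\xout$ is $2\varepsilon$-optimal.

For convex losses we can dispense with norms and compare the output directly with the sparse points that exist. Write $F_z(x):=f(x-z)+\lambda\norm{x}_1$.

\begin{definition}
The loss $f$ is \emph{$(s,\eta)$-prunable} if, for all $x,z\in\X$, the orthant face of $x$ contains a point $x'$ with $\norm{x'}_0\le s$, $\norm{x'}_1\le2\norm{x}_1$ and $F_z(x')\le F_z(x)+\eta$.
\end{definition}

\begin{theorem}\label{thm:convex}
Suppose that $f$ is convex on $3\X$ and $(s,\eta)$-prunable for an integer $1\le s\le n$, and that $\kappa\ge10^3n\kappa_0$. Then, with probability at least $1-\tau$,
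\[
F(\xout)\le F(x_0)+\Lambda^2\eta\qquad\text{and}\qquad\norm{\xout}_0\le\Lambda s.
\]
\end{theorem}

Prunability asks only that $x'$ exist, however hard it may be to compute. So any such existence theorem is realized by the Orthant Step in polynomial time, up to logarithmic factors. The shifts $z$ keep the benchmark from profiting from an isolated sparse solution, which is hard to find in general~\cite{foster}.

\section{Applications}

We now evaluate Theorem~\ref{thm:entropy} in two settings. Neither requires convexity. The upper bounds below hold with probability at least $1-\tau$, jointly with $F(\xout)\le F(x_0)+\varepsilon$.

\subsection{Fixed geometry: dictionaries}

Let $\norm{\cdot}$ be a seminorm, $A>0$ and $\nu\in[0,1]$. With the convention $0^0=1$, suppose that
\begin{equation}\label{holder}
|\langle\nabla f(y)-\nabla f(x),h\rangle|\le A\norm{y-x}^\nu\norm{h}\qquad(x,y\in\X,\ h\in\R^n).
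\end{equation}
The case $\nu=0$ covers Lipschitz losses and $\nu=1$ covers smooth ones. Let $e_s$ be the infimum of the radii at which $2^s$ balls of $\norm{\cdot}$ cover the unit $\ell_1$ ball. Let
\[
b_s:=\max_{\norm{x}_1\le1}\ \min\{\norm{x-x'}:\norm{x'}_0\le s,\ \norm{x'}_1\le2\}
\]
be the error of best $s$-term approximation.

\begin{corollary}\label{cor:norm}
Assume~\eqref{holder}, let $1\le s\le n$, and put $r=(\eta/A)^{1/(1+\nu)}$.
\begin{enumerate}
\item[(i)] If $10^3Re_s<r$, then $\norm{\xout}_0\le s$.
\item[(ii)] If $2\cdot10^3Rb_s\le r$, then $\norm{\xout}_0=O\big(s\log(2n+nb_0R/r)\big)$.
\item[(iii)] Conversely, let $\nu=0$ with any seminorm, or $\nu=1$ with a seminorm given by a positive semidefinite matrix. If $b_s>0$, there is a convex instance with $A=1$, $R=2$ and $\varepsilon=b_s^{1+\nu}/8$ in which no $s$-sparse point satisfies $F\le F(x_0)+\varepsilon$.
\end{enumerate}
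\end{corollary}

So the method reaches $\widetilde O(s)$ nonzeros with budget $\widetilde O(A(Rb_s)^{1+\nu})$. In the cases of (iii), after rescaling, a budget of order $A(Rb_s)^{1+\nu}$ is necessary for any method that returns $s$ nonzeros.

A typical example is $f(x)=\psi(\sum_i[x]_ig_i)$, with atoms $g_i$ in a normed space and $\norm{h}=\norm{\sum_i[h]_ig_i}$. Here $\psi$ may be non-convex, for instance the loss composed with the later layers of a network. Table~\ref{tab} inserts known estimates of $e_s$ and $b_s$. The same algorithm achieves every row. If the norm were known, such rates could also be sought by partial coloring~\cite{dntt,reis}; Algorithm~\ref{alg} sees neither the norm nor the atoms.

\begin{table}[h]
\centering
\caption{Budget sufficient for $\widetilde O(s)$ nonzeros, up to logarithmic factors, with $A=1$. Constants in the second row depend on $p$.}\label{tab}
\begin{tabular}{lcll}
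\toprule
Atoms & $\nu$ & Known estimate & Budget\\
\midrule
Unit vectors in a Hilbert space & 1 & $b_s\le s^{-1/2}$~\cite{pisier} & $R^2/s$\\
ReLU units in $L^2$ of a ball in $\R^p$ & 1 & $e_s\lesssim s^{-1/2-3/(2p)}$~\cite{siegelxu} & $R^2/s^{1+3/p}$\\
Euclidean unit vectors in $\ell_\infty^p$ & 0 & $b_s\lesssim\sqrt{\log 2p}/s$~\cite{reis} & $R/s$\\
Atoms spanning dimension $s$ & any & $b_s=0$ (Carath\'eodory) & any $\varepsilon>0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Varying geometry: Hessians with few outliers}

Hessians of neural networks are observed to have a few large eigenvalues and a bulk near zero~\cite{ghorbani}. The stiff directions may turn as $x$ moves, and then a single seminorm describes them poorly. Theorem~\ref{thm:entropy} needs only pointwise information.

\begin{corollary}\label{cor:hess}
Suppose that $\nabla^2f$ is $L_2$-Lipschitz on $\X$ in the operator norm and has, at each point of $\X$, at most $q$ eigenvalues of absolute value greater than $\mu\ge0$. Then
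\[
\norm{\xout}_0=O\Big(\Lambda\Big[1+q+\frac{\mu R^2}{\eta}+\Big(\frac{L_2R^3}{\eta}\Big)^{2/3}\Big]\Big).
\]
\end{corollary}

The classical bound $LR^2/\varepsilon$ pays for the largest eigenvalue. Here that eigenvalue enters the sparsity only through $\Lambda$. Curvature can also be used to count nonzeros at second-order stationary points of suitably penalized objectives~\cite{liu,friedland}. Algorithm~\ref{alg} uses no additional penalty and no Hessian.

\section{Conclusions}

With Gaussian gradient noise, deleting a variable when it changes sign is a pruning rule that adapts to the geometry of the loss. It keeps the objective within a chosen budget and attains the optimal rates of sparse approximation up to logarithmic factors, also for non-convex losses. The results are theoretical. The constants and the step count in~\eqref{par} are far too large for practice, and in the non-convex case the comparison is with $F(x_0)$ rather than the global minimum. It remains open when mini-batch noise alone can replace the added noise.

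\begin{thebibliography}{99}
\bibitem{deepr} Bellec, G., Kappel, D., Maass, W., Legenstein, R.: Deep rewiring: Training very sparse deep networks. ICLR (2018)
\bibitem{obproxsg} Chen, T., Ding, T., Ji, B., Wang, G., Shi, Y., Tian, J., Yi, S., Tu, X., Zhu, Z.: Orthant based proximal stochastic gradient method for $\ell_1$-regularized optimization. arXiv:2004.03639 (2020)
\bibitem{cnv} Cordero-Erausquin, D., Nazaret, B., Villani, C.: A mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg inequalities. Adv. Math. 182 (2004)
\bibitem{dntt} Dadush, D., Nikolov, A., Talwar, K., Tomczak-Jaegermann, N.: Balancing vectors in any norm. FOCS (2018)
\bibitem{dalalyan} Dalalyan, A.: Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B 79 (2017)
\bibitem{das} Das, A., Nagaraj, D., Raj, A.: Utilising the CLT structure in stochastic gradient based sampling. COLT (2023)
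\bibitem{duchiruan} Duchi, J., Ruan, F.: Asymptotic optimality in stochastic optimization. Ann. Statist. 49 (2021)
\bibitem{eldansingh} Eldan, R., Singh, M.: Efficient algorithms for discrepancy minimization in convex sets. arXiv:1409.2913 (2014)
\bibitem{foster} Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. COLT (2015)
\bibitem{friedland} Friedland, O.: Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917 (2026)
\bibitem{fot} Fukushima, M., Oshima, Y., Takeda, M.: Dirichlet Forms and Symmetric Markov Processes, 2nd edn. De Gruyter (2011)
\bibitem{ghorbani} Ghorbani, B., Krishnan, S., Xiao, Y.: An investigation into neural net optimization via Hessian eigenvalue density. ICML (2019)
\bibitem{leewright} Lee, S., Wright, S.: Manifold identification in dual averaging for regularized stochastic online learning. JMLR 13 (2012)
\bibitem{lisiegel} Li, Y., Siegel, J.: Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332 (2023)
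\bibitem{liu} Liu, H., Yao, T., Li, R., Ye, Y.: Folded concave penalized sparse linear regression. Math. Program. 166 (2017)
\bibitem{lovettmeka} Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44 (2015)
\bibitem{pisier} Pisier, G.: Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle (1981)
\bibitem{poon} Poon, C., Liang, J., Sch\"onlieb, C.: Local convergence properties of SAGA/Prox-SVRG and acceleration. ICML (2018)
\bibitem{qiu} Qiu, J., Jiang, L., Milzarek, A.: A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828 (2023)
\bibitem{reis} Reis, V., Rothvoss, T.: Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614 (2022)
\bibitem{rothvoss} Rothvoss, T.: Constructive discrepancy minimization for convex sets. SIAM J. Comput. 46 (2017)
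\bibitem{ssz} Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim. 20 (2010)
\bibitem{siegelxu} Siegel, J., Xu, J.: Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math. 24 (2024)
\bibitem{smirnov} Smirnov, G., Vershynin, R.: Discrepancy and Fisher information. arXiv:2605.13107 (2026)
\bibitem{temconvex} Temlyakov, V.: Greedy approximation in convex optimization. arXiv:1206.0392 (2012)
\bibitem{tementropy} Temlyakov, V.: An inequality for the entropy numbers and its application. J. Approx. Theory 173 (2013)
\bibitem{zlc} Zhang, Y., Liang, P., Charikar, M.: A hitting time analysis of stochastic gradient Langevin dynamics. COLT (2017)
\end{thebibliography}

\appendix

\section{Analysis of One Stage and Proof of Theorem~\ref{thm:loss}}

After reflecting coordinates, we may assume $x_0\ge0$. All iterates are then nonnegative, and on them $F$ agrees with
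\[
V(y):=f(y)+\lambda\textstyle\sum_i[y]_i.
\]
Each partial derivative of $V$ is bounded by $G$. We identify $\R^S$ with the vectors supported in $S$. When working in $\R^S$, gradients and volumes are taken in that space.

Fix a stage. Let $x$ be its starting point, $S_0=\supp x$ and $m=|S_0|\ge1$. Recall that $\alpha=\alpha_0/m$ and $\theta=\eta/m$, and put $w=\theta/G$ and $\ell=\sqrt{4\pi\alpha\theta}$. From~\eqref{par},
\begin{equation}\label{small}
\frac{\alpha G^2}{\theta}\le\frac{\tau^2}{\kappa^3\Lambda^{10}},\quad
\alpha_0L\le\frac{\tau^2}{\kappa^4\Lambda^{12}},\quad
mw\le\frac{R}{\Lambda^2},\quad
1\le\frac R\ell\le\frac{n\kappa^3\Lambda^7}{\tau}.
\end{equation}
We take $C_0$ so large that $\Lambda\ge\max\{10^7,4J\}$ and each of the finitely many polynomials in $n,\kappa,1/\tau,\Lambda$ met below is at most $e^{\Lambda/8}$. In particular, $e^{-\Lambda/8}\le\tau/\Lambda$.

\subsection{A comparison chain}

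Let $y_0=x$. Given $y_k$ with support $S$, run
\begin{equation}\label{sde}
dX_t=-\nabla V(X_t)\,dt+\sqrt{2\theta}\,dW_t,\qquad X_0=y_k,
\end{equation}
in all of $\R^S$ for time $\alpha$. Set $\hat y_{k+1}=X_\alpha$, and let $y_{k+1}$ be its positive part. In step $k=0$ only, freeze the drift at $-\nabla V(x)$, so that $\hat y_1$ is Gaussian.

The next lemma combines the usual Girsanov estimate~\cite{dalalyan} with the fact that centered mini-batch noise has only a second-order effect~\cite{das}.

\begin{lemma}\label{lem:tv}
The laws of $(y_0,\dots,y_T)$ and of the iterates of the stage differ by at most $\tau/\Lambda$ in total variation.
\end{lemma}

\begin{proof}
Fix a state $y$ with support $S$ of size $d\ge1$. Consider three laws on $\R^S$: the law $P_1$ of the algorithm's trial point before projection, the Gaussian $P_2=\mathcal N(y-\alpha\nabla V(y),2\alpha\theta I)$, and the law $P_3$ of~\eqref{sde} at time $\alpha$.

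Let $\zeta,\zeta'$ be independent copies of the mini-batch error on $S$. They are centered and have Euclidean norm at most $2G$. A Gaussian integral and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\[
\chi^2(P_1\|P_2)=\E\exp\Big(\frac{\alpha\langle\zeta,\zeta'\rangle}{2\theta}\Big)-1\le\Big(\frac{2\alpha G^2}{\theta}\Big)^2.
\]
The process with frozen drift satisfies $\E\norm{X_t-y}_2^2\le d(G^2t^2+2\theta t)\le3d\theta t$ for $t\le\alpha$. By Girsanov's theorem,
\[
\mathrm{KL}(P_2\|P_3)\le\frac{L^2}{4\theta}\int_0^\alpha3d\theta t\,dt\le(\alpha_0L)^2.
\]

Let $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Then $\mathsf h$ is a metric and $2\mathsf h^2\le\mathrm{KL}\le\chi^2$. By~\eqref{small}, both $\mathsf h^2(P_1,P_2)$ and $\mathsf h^2(P_1,P_3)$ are at most $\delta:=5\tau^4\kappa^{-6}\Lambda^{-20}$. Taking positive parts does not increase $\mathsf h$.

The bound is uniform in $y$. Integrating out one step at a time, the two path laws therefore satisfy $1-\mathsf h^2\ge(1-\delta)^T\ge1-T\delta$. Their total variation distance is at most $\sqrt{2T\delta}\le\sqrt{20}\,\tau\Lambda^{-3/2}\le\tau/\Lambda$. \qed
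\end{proof}

\subsection{An estimate that survives deletions}

For $S\subseteq S_0$, define a measure, a domain and a Dirichlet eigenvalue on $\R^S$ by
\begin{equation}\label{gamma}
\begin{gathered}
\pi_S(dy)=e^{-(V(y)-V(x))/\theta}\,dy,\qquad D_S=\{y\in\R^S:\norm{y}_1<2R\},\\
\gamma_S=\inf_{0\ne u\in C_c^\infty(D_S)}\frac{\theta\int\norm{\nabla u}_2^2\,d\pi_S}{\int u^2\,d\pi_S}.
\end{gathered}
\end{equation}
For $S=\emptyset$, read $dy$ as the unit mass at $0$ and put $\gamma_S=0$. We use a standard fact~\cite[Section~4.4]{fot}: the semigroup $P^S_t$ of the diffusion~\eqref{sde} killed on leaving $D_S$ is self-adjoint on $L^2(D_S,\pi_S)$ and has norm $e^{-\gamma_St}$.

Call step $k$ \emph{tame} if $\norm{y_k}_1\le R$ and $\norm{X_t-y_k}_\infty\le w$ for all $t\le\alpha$. Since $mw<R$, the path of a tame step stays in $D_S$.

\begin{lemma}\label{lem:main}
Fix $1\le k\le T$, sets $S_0\supseteq S_1\supseteq\dots\supseteq S_k$, and $a\in\R$. Let $\mathcal E_i$ be the event that steps $0,\dots,i-1$ are tame and $\supp y_j=S_j$ for all $j\le i$. Then
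\[
\mathbb P\big(\mathcal E_k,\ V(y_k)\ge V(x)+a\big)\le\Big(\frac{2eR}{\ell}\Big)^{m/2}\exp\Big(-\frac{a}{2\theta}-\alpha\sum_{i=1}^{k-1}\gamma_{S_i}\Big).
\]
\end{lemma}

\begin{proof}
For $i\ge1$, let $\rho_i$ be the density with respect to $\pi_{S_i}$ of the sub-probability law $\mathbb P(y_i\in\cdot\,,\mathcal E_i)$. For $i\ge0$, let $\hat\rho_{i+1}$ be the density with respect to $\pi_{S_i}$ of $\mathbb P(\hat y_{i+1}\in\cdot\,,\mathcal E_i,\text{ step $i$ tame})$. We bound their $L^2$ norms inductively; the induction also shows that these densities exist.

\emph{First step.} Put $v=y-x+\alpha\nabla V(x)$. Then $V(y)-V(x)\le G\sum_{j\in S_0}(|[v]_j|+\alpha G)$, so
\[
\hat\rho_1(y)\le\ell^{-m}\prod_{j\in S_0}\exp\Big(-\frac{[v]_j^2}{4\alpha\theta}+\frac{G|[v]_j|+\alpha G^2}{\theta}\Big)\le\ell^{-m}e^{2m\alpha G^2/\theta}\le(e/\ell)^m.
\]
As $\int\hat\rho_1\,d\pi_{S_0}\le1$, we get $\int\hat\rho_1^2\,d\pi_{S_0}\le(e/\ell)^m$.

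\emph{Diffusion.} For $i\ge1$, a tame path is not killed. Hence $\hat\rho_{i+1}\le P^{S_i}_\alpha\rho_i$ and
\[
\int\hat\rho_{i+1}^2\,d\pi_{S_i}\le e^{-2\alpha\gamma_{S_i}}\int\rho_i^2\,d\pi_{S_i}.
\]

\emph{Deletion.} Let $I=S_i\setminus S_{i+1}$. After a tame step, the deleted entries of $\hat y_{i+1}$ lie in $[-w,0]$. For $z\in(0,\infty)^{S_{i+1}}$ we therefore have
\[
\rho_{i+1}(z)=\int_{[-w,0]^I}\hat\rho_{i+1}(z,v)\,e^{-(V(z,v)-V(z,0))/\theta}\,dv.
\]
The exponential factor is at most $e^{Gw|I|/\theta}=e^{|I|}$, so its integral is at most $(ew)^{|I|}\le(2R)^{|I|}$. Apply Cauchy--Schwarz with this factor as the weight, and integrate in $z$:
\[
\int\rho_{i+1}^2\,d\pi_{S_{i+1}}\le(2R)^{|I|}\int\hat\rho_{i+1}^2\,d\pi_{S_i}.
\]

Together these bounds give
\[
\int\rho_k^2\,d\pi_{S_k}\le(e/\ell)^m(2R)^{m-|S_k|}\exp\Big(-2\alpha\sum_{i=1}^{k-1}\gamma_{S_i}\Big).
\]
On the event in the statement, $y_k$ lies in $[0,2R]^{S_k}\cap\{V\ge V(x)+a\}$. This set has $\pi_{S_k}$-measure at most $(2R)^{|S_k|}e^{-a/\theta}$. One more application of Cauchy--Schwarz finishes the proof. \qed
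\end{proof}

\subsection{From eigenvalues to sparsity}

All three theorems follow from the next statement.

\begin{proposition}\label{prop}
Let $H\ge0$. Suppose that, for every $1\le m\le n$ and every $S$ with $\max\{H,m/2\}<|S|\le m$, the eigenvalue~\eqref{gamma} at temperature $\theta=\eta/m$ satisfies
\begin{equation}\label{need}
\gamma_S\ge\frac{\kappa_0}{\kappa}\cdot\frac{\eta m^2}{10^6R^2}.
\end{equation}
Then, with probability at least $1-\tau$, all iterates satisfy $F(x_k)\le F(x_0)+\varepsilon$, and $\norm{\xout}_0\le H$.
\end{proposition}

\begin{proof}
Consider a stage whose starting point satisfies $F(x)+\eta\Lambda\le F(x_0)+\varepsilon$. We exclude three bad events for the comparison chain.

\emph{A coordinate moves by more than $w$ during some step.} The drift contributes at most $\alpha G\le w/2$. By the reflection principle and~\eqref{small}, this event has probability at most
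\[
2mTe^{-w^2/(16\alpha\theta)}\le2nTe^{-\Lambda^{10}/16}\le\tau/\Lambda.
\]

\emph{The first event fails, but $F(y_k)>F(x)+\eta\Lambda$ for some $k\le T$.} For the first such $k$, all earlier iterates lie in the level set, so steps $0,\dots,k-1$ are tame. A sequence of supports is determined by the deletion times of the $m$ coordinates. There are thus at most $T(T+1)^m$ choices of $k$ and $S_1,\dots,S_k$, and
\begin{equation}\label{count}
T(T+1)^m(2eR/\ell)^{m/2}\le\big(2e(T+1)^2R/\ell\big)^m\le e^{m\Lambda/8}.
\end{equation}
Lemma~\ref{lem:main} with $a=\eta\Lambda$ bounds the probability by $e^{m\Lambda/8-m\Lambda/2}\le\tau/\Lambda$.

\emph{Neither event occurs, but $\norm{y_T}_0>\max\{H,m/2\}$.} Now all steps are tame, all supports satisfy~\eqref{need}, and $V(y_T)\ge V(x)-2GR$. By~\eqref{par} and $T-1\ge T/2$,
\[
\frac{GR}{\theta}\le m\kappa_0\Lambda^2,\qquad\alpha\sum_{i=1}^{T-1}\gamma_{S_i}\ge\frac{m\kappa_0\Lambda^3}{2\cdot10^6}\ge5m\kappa_0\Lambda^2.
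\]
Lemma~\ref{lem:main} with $a=-2GR$, together with~\eqref{count}, bounds the probability by $e^{m\Lambda/8-4m\Lambda^2}\le\tau/\Lambda$.

By Lemma~\ref{lem:tv}, the following holds for the actual stage with probability at least $1-4\tau/\Lambda$: the objective stays at most $F(x)+\eta\Lambda$, and the last iterate has at most $\max\{H,m/2\}$ nonzeros.

Since $J\eta\Lambda\le\varepsilon$, we may apply this conditionally to each stage in turn. The total failure probability is at most $4J\tau/\Lambda\le\tau$. The output has at most $\max\{H,n2^{-J}\}$ nonzeros, and $n2^{-J}<1$. \qed
\end{proof}

For $H=n$ the hypothesis is empty. This proves Theorem~\ref{thm:loss}.

\section{Proof of Theorem~\ref{thm:entropy}}

Fix $m$ and $S$ as in Proposition~\ref{prop}, and put $d=|S|$ and $\bar R=10^3R$. Then $H<d$ and $\eta/\theta=m\le2d$. Also
\begin{equation}\label{volD}
\vol D_S=(4R)^d/d!\le(4eR/d)^d.
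\end{equation}

We use the anisotropic Sobolev inequality, in the form proved by Gromov; see~\cite{cnv}. If a norm $p$ on $\R^d$ has unit ball $K$ and dual norm $p^*$, then every compactly supported Lipschitz function $v$ satisfies $\int p^*(\nabla v)\ge d(\vol K)^{1/d}\norm{v}_{L^{d/(d-1)}}$. For $d=1$ this is elementary, with the supremum norm on the right.

Let $v\ge0$ have compact support in $D_S$, and let $c\in\R^S$. Since $\int\nabla v=0$, we have $p^*(c)\int v\le\int p^*(\nabla v+cv)$. Hence $\int p^*(\nabla v)\le2\int p^*(\nabla v+cv)$. With H\"older's inequality, this yields
\begin{equation}\label{sob}
d\Big(\frac{\vol K}{\vol D_S}\Big)^{1/d}\int v\le2\int p^*(\nabla v+cv).
\end{equation}
This inequality handles an affine potential of any slope. We apply it locally, through a partition of unity. In the rest of this section, $x$ and $y$ are variables.

\paragraph{Step 1: local norms with large unit balls.} For $x\in\X\cap\R^S$, define a norm on $\R^S$ by
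\[
p_x(h)=\max\{\norm{h}_x,\ d\norm{h}_\infty/\bar R\},
\]
and let $K_x$ be its unit ball. Conditions~\eqref{adm1} and~\eqref{adm2} remain true on $\R^S$ with $p$ in place of $\norm{\cdot}$.

The cube $Q=[-\bar R/d,\bar R/d]^S$ lies in $\X$, so at most $2^d$ unit balls of $\norm{\cdot}_x$ cover it. One of them meets $Q$ in a convex set $U$ of volume at least $(\bar R/d)^d$. We have $(U-U)/2\subseteq K_x$, so $\vol K_x\ge\vol U$ by the Brunn--Minkowski inequality. Using~\eqref{volD} and $K_x\subseteq Q$, we obtain
\begin{equation}\label{volK}
\Big(\frac{\vol K_x}{\vol D_S}\Big)^{1/d}\ge\frac{10^3}{4e}>90,\qquad p_x^*(g)\le\frac{\bar R}{\sqrt d}\norm{g}_2.
\end{equation}

\paragraph{Step 2: a partition of unity.} For $x\in D_S$ and $y\in\R^S$, let
\[
\omega(x,y)=\frac{(1-2p_x(y-x))_+^d}{Z(x)},\qquad Z(x)=\int(1-2p_x(h))_+^d\,dh.
\]
Then $\int\omega(x,y)\,dy=1$. If $\omega(x,y)>0$, then $p_x(y-x)<1/2$, so $\norm{y-x}_1\le\bar R/2$ and $y\in\X$. By~\eqref{adm2}, $\omega$ is locally Lipschitz. We claim that, for almost every $x$,
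\begin{equation}\label{part}
\int p_x^*(\nabla_x\omega(x,y))\,dy\le7d.
\end{equation}

To see this, let $t=p_x(h)$ be small. By~\eqref{adm2}, $K_x/(1+t)\subseteq K_{x+h}\subseteq K_x/(1-t)$. Since $Z(x)$ is a constant multiple of $\vol K_x$, it follows that $p_x^*(\nabla\log Z)\le d$. Next,
\[
|p_{x+h}(y-x-h)-p_x(y-x)|\le t\,\big(1+p_x(y-x-h)\big).
\]
So the gradient of $x\mapsto p_x(y-x)$ has dual norm at most $3/2$ where $\omega>0$. On that set,
\[
p_x^*(\nabla_x\omega)\le d\,\omega+3d\,(1-2p_x(y-x))^{d-1}/Z(x),
\]
and off that set $\nabla_x\omega=0$ almost everywhere. In polar coordinates for $p_x$, the last term integrates to
\[
3d\,\frac{\int_0^1t^{d-1}(1-t)^{d-1}\,dt}{\int_0^1t^{d-1}(1-t)^{d}\,dt}=6d.
\]
This proves~\eqref{part}.

\paragraph{Step 3: the eigenvalue bound.} Let $u\in C_c^\infty(D_S)$ and $\rho=u^2e^{-V/\theta}$. Put
\[
\Phi:=\nabla\rho+\rho\nabla V/\theta=2u\,\nabla u\,e^{-V/\theta}.
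\]
For each $y\in\X\cap\R^S$, apply~\eqref{sob} with the norm $p_y$, the function $v=\rho\,\omega(\cdot,y)$ and the vector $c=\nabla V(y)/\theta$. At a point $x$,
\[
\nabla v+cv=\omega\Phi+\rho\,\omega\,\frac{\nabla V(y)-\nabla V(x)}{\theta}+\rho\,\nabla_x\omega.
\]
Where $\omega>0$, condition~\eqref{adm2} gives $p_y^*\le2p_x^*$, and condition~\eqref{adm1} gives $p_x^*(\nabla V(y)-\nabla V(x))\le\eta\le2d\theta$. Using~\eqref{volK}, we obtain
\[
90d\int\rho\,\omega\,dx\le4\int\big[\omega\,p_x^*(\Phi)+2d\rho\,\omega+\rho\,p_x^*(\nabla_x\omega)\big]\,dx.
\]

Integrating over $y$ and using~\eqref{part} gives $90d\int\rho\le4\int p_x^*(\Phi)\,dx+36d\int\rho$. In particular, by~\eqref{volK} and Cauchy--Schwarz,
\[
6d\int\rho\le\int p_x^*(\Phi)\,dx\le\frac{2\bar R}{\sqrt d}\Big(\int\rho\Big)^{1/2}\Big(\int\norm{\nabla u}_2^2\,e^{-V/\theta}\Big)^{1/2}.
\]
Therefore $\gamma_S\ge9\theta d^3/\bar R^2\ge\eta m^2/\bar R^2$, because $d\ge m/2$. This implies~\eqref{need}, and Proposition~\ref{prop} gives the theorem. \qed

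\section{Proof of Theorem~\ref{thm:convex}}

We verify~\eqref{need} for $H=\Lambda s$. Fix $m$ and $S$ with $d=|S|>\max\{\Lambda s,m/2\}$. Let $v$ minimize $V$ over the closure of $D_S$, and put
\[
E=\{y\in\R^S:\ V(y)\le V(v)+3\eta/2,\ \norm{y}_1\le2702R\}.
\]

\paragraph{Step 1: the set $E$ is large.} Let $x\in Q:=(0,900R/d]^S$ and $z=x-v$. Both lie in $\X$. Prunability gives an $s$-sparse $x'\ge0$ in $\R^S$ with $\norm{x'}_1\le1800R$ and $F_z(x')\le F_z(x)+\eta$. As $x$ and $x'$ are nonnegative, the last inequality reads
\[
V(v-x+x')\le V(v)+\eta.
\]

Round the entries of $x'$ down to multiples of $\eta/(2Gs)$, obtaining $x''$. This changes $V$ by at most $\eta/2$, so $v-x+x''\in E$. The number of possible vectors $x''$ is at most
\[
\big(n(1+3600\,sGR/\eta)\big)^s\le2^{\Lambda s}\le2^d.
\]
Thus $v-Q$ is covered by $2^d$ translates of $E$, and $\vol E\ge(450R/d)^d$. Since $3\eta/(2\theta)\le3d$, the bound~\eqref{volD} gives
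\[
\frac{\pi_S(E)}{\pi_S(D_S)}\ge e^{-3d}\Big(\frac{450}{4e}\Big)^d\ge2^d.
\]

\paragraph{Step 2: the eigenvalue bound.} Points of $D_S$ and $E$ are at Euclidean distance at most $r:=3000R$. The restriction of $\pi_S$ to $3\X\cap\R^S$ is log-concave. For a nonempty open $U\subseteq D_S$ and $t\in(0,1)$, the Pr\'ekopa--Leindler inequality therefore gives
\[
\pi_S\big((1-t)U+tE\big)\ge\pi_S(U)^{1-t}\pi_S(E)^t\ge2^{td}\pi_S(U).
\]

Let $u\in C_c^\infty(D_S)$, $\varphi=u^2$ and $\varphi_t(y)=\max\{\varphi(y'):\norm{y'-y}_2\le tr\}$. For each $c>0$, the set $\{\varphi_t>c\}$ contains $(1-t)\{\varphi>c\}+tE$. Integrating over $c$ yields $\int\varphi_t\,d\pi_S\ge2^{td}\int\varphi\,d\pi_S$.

On the other hand, $\varphi_t\le\varphi+tr\norm{\nabla\varphi}_2+O(t^2)$ uniformly, and all $\varphi_t$ vanish outside a fixed compact set. Letting $t\downarrow0$, we find
\[
d\log2\int u^2\,d\pi_S\le2r\int|u|\,\norm{\nabla u}_2\,d\pi_S.
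\]
By Cauchy--Schwarz and $d\ge m/2$,
\[
\gamma_S\ge\theta\Big(\frac{d\log2}{2r}\Big)^2\ge\frac{\eta m}{10^9R^2}.
\]
This implies~\eqref{need}, because $\kappa\ge10^3m\kappa_0$. Proposition~\ref{prop} gives the theorem. \qed

\section{Proofs of the Corollaries}

\paragraph{Proof of Corollary~\ref{cor:norm}.} Since $Ar^{1+\nu}=\eta$, the constant family $\norm{\cdot}/r$ is $\eta$-admissible. Under the hypothesis of (i), its entropy is at most $s$, and Theorem~\ref{thm:entropy} applies.

For (ii) we use the standard passage from sparse approximation to entropy; compare~\cite{tementropy}. Each point of $\X$ is within $r/2$ of an $s$-sparse vector of $\ell_1$ norm at most $2\cdot10^3R$. If $b_0=0$, the entropy is zero. Otherwise, round the entries of that vector toward zero to multiples of $r/(2sb_0)$. This moves it by at most $r/2$. The number of rounded vectors is at most $(n(1+8\cdot10^3sb_0R/r))^s$, which gives the claimed entropy bound.

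For (iii), let $z$ attain the maximum defining $b_s$, and put $b=b_s^{1+\nu}$. Take
\[
f(x)=\tfrac12\norm{x-z}^{1+\nu},\qquad\lambda=b/4,\qquad x_0=z.
\]
If $\norm{x}_1\ge2$, then $F(x)-F(z)\ge\lambda=b/4$. If $\norm{x}_1\le2$ and $\norm{x}_0\le s$, then $F(x)-F(z)\ge b/2-\lambda=b/4$. So $R=2$ is valid for $\varepsilon=b/8$, and no $s$-sparse point meets the budget. For $\nu=1$, condition~\eqref{holder} holds with $A=1$. For $\nu=0$, mollify $f$ so that its values change by less than $b/16$. It remains convex and $\frac12$-Lipschitz in $\norm{\cdot}$, so~\eqref{holder} holds with $A=1$ and both conclusions persist. \qed

\paragraph{Proof of Corollary~\ref{cor:hess}.} Put $\beta=\mu+(L_2^2\eta)^{1/3}+\eta/R^2$, and define
\[
W_x=\big((\nabla^2f(x))^2+\beta^2I\big)^{1/2},\qquad\norm{h}_x=2\,(h^TW_xh/\eta)^{1/2}.
\]
Let $t=\norm{y-x}_x\le1$. Then $\norm{y-x}_2\le\frac t2\sqrt{\eta/\beta}$. Since $\beta^3\ge L_2^2\eta$, the Hessians at $x$ and $y$ differ by at most $t\beta/2$ in operator norm. From $\norm{W_xh}_2^2=\norm{\nabla^2f(x)h}_2^2+\beta^2\norm{h}_2^2$, we get
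\[
\big|\norm{W_yh}_2-\norm{W_xh}_2\big|\le\tfrac t2\beta\norm{h}_2\le\tfrac t2\norm{W_xh}_2.
\]
The matrix square root is operator monotone, so $(1-\frac t2)W_x\preceq W_y\preceq(1+\frac t2)W_x$. This gives~\eqref{adm2}.

For $z$ on the segment $[x,y]$, we also have $W_z\preceq\frac32W_x$. Hence
\[
|\langle\nabla^2f(z)(y-x),h\rangle|\le\tfrac\eta4\norm{y-x}_z\norm{h}_z\le\tfrac{3\eta}{8}\norm{h}_x.
\]
Integrating along the segment gives~\eqref{adm1}.

It remains to bound the entropy. Let $\Pi_x$ project onto the eigenvectors of $\nabla^2f(x)$ whose eigenvalues exceed $\mu$ in absolute value. Then $W_x\preceq L\Pi_x+2\beta I$, so
\[
\norm{h}_x\le2\sqrt{L/\eta}\,\norm{\Pi_xh}_2+3\sqrt{\beta/\eta}\,\norm{h}_2.
\]
By the volume bound in dimension at most $q$, the set $\X$ can be divided into $(1+O(R\sqrt{L/\eta}))^q$ pieces of diameter at most $1/2$ for the first seminorm on the right.

By Maurey's lemma~\cite{pisier}, the unit $\ell_1$ ball is covered by $(2n+1)^{\lceil\delta^{-2}\rceil}$ Euclidean balls of radius $\delta$. So $\X$ can be divided into $(2n+1)^{O(\beta R^2/\eta)}$ pieces of diameter at most $1/2$ for the second seminorm.

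Each piece of the common refinement lies in a unit ball of $\norm{\cdot}_x$. Therefore $H=O(\Lambda(q+\beta R^2/\eta))$, and Theorem~\ref{thm:entropy} applies. \qed

\end{document}
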